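# The Price of Satisficing with Monotone Asymmetric Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisficing drivers accept any path within a factor $1+\kappa$ of the shortest. The price of satisficing compares the worst resulting total travel time with that of the perfectly rational user equilibrium. For asymmetric travel times that are sums of powers, of order at most $n$, of nonnegative linear forms, Takalloo and Kwon proved the bound $(1+\kappa)^{n+1}$ under a condition on the equilibrium flows. We assume instead that the travel times are monotone on the cone generated by the feasible flows, and prove the bound $e^7(1+\kappa)^{n+1}$ for all $\kappa$ and $n$. The worst case is $(e^4+o(1))(1+\kappa)^{n+1}$ as $n$ and $n\kappa$ tend to infinity. For monotone asymmetric BPR functions with a common exponent $n$, the best absolute constant is exactly $e^4$. For these functions and fixed $n\ge3$, the worst case is $1+\Theta(\kappa^{1/4})$ as $\kappa\to0$, and we determine the leading coefficient.

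**Keywords:** bounded rationality; satisficing; user equilibrium; asymmetric travel times

## 1 Introduction

A satisficing decision maker, in the sense of Simon (1955), settles for an alternative that is good enough. Mahmassani and Chang (1987) brought this idea into traffic equilibrium, and Di and Liu (2016) survey the work that followed. In the multiplicative model, a driver accepts any path whose travel time is at most $1+\kappa$ times the minimum. Takalloo and Kwon (2020) define the *price of satisficing* (PoSat) as the largest factor by which this behavior can raise the total travel time above that of the perfectly rational user equilibrium.

Their main theorem concerns asymmetric travel times that are sums of powers, of order at most $n$, of linear forms in the arc flows. It bounds the PoSat by $(1+\kappa)^{n+1}$, provided that a certain inequality holds between the satisficing flow and a second satisficing flow for increased demand. They ask for a bound that holds for every $\kappa$ without this condition.

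For separable polynomials, Cheng and Jiang (2026) have since found the exact worst case over nonatomic congestion games. It is $1+\sqrt{n\kappa}+O_n(\kappa)$ for small $\kappa$. For larger $\kappa$ it agrees with the price of anarchy bound of Christodoulou et al. (2011), which is $(1+\kappa)^{n+1}$ once $\kappa\ge(n+1)^{1/n}-1$. These results do not cover interactions between arcs.

This paper answers the question for asymmetric travel times with nonnegative coefficients. Some hypothesis is needed, since otherwise the PoSat is unbounded even for $n=1$. We assume that the travel times are monotone on the cone generated by the feasible flows, and prove the following.

* **The functions of Takalloo and Kwon (Theorem 3).** The PoSat is at most $e^7(1+\kappa)^{n+1}$ for all $\kappa$ and $n$. The worst case is $(e^4+o(1))(1+\kappa)^{n+1}$ as $n\to\infty$ and $n\kappa\to\infty$. For fixed $n$, it tends to $2$ as $\kappa\to0$.
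* **Asymmetric BPR functions with a common exponent $n\ge2$ (Theorem 2).** The PoSat is at most $e^4(1+\kappa)^{n+1}$, and no smaller absolute constant works. A second explicit bound is asymptotically exact as $n\to\infty$, uniformly in $\kappa$. For fixed $n\ge3$, the worst case is $1+(1+o(1))\big(48n^3\kappa/(n-1)^2\big)^{1/4}$ as $\kappa\to0$.

Thus, for fixed $\kappa$ and large $n$, asymmetry costs a factor $e^4$. For small $\kappa$, it turns the square root of the separable BPR case into a fourth root. The form of the functions matters here: for arbitrary monotone polynomials with nonnegative coefficients, the factor in front of $(1+\kappa)^{n+1}$ grows linearly in $n$ (Theorem 1).

The price of anarchy with nonseparable costs was studied by Chau and Sim (2003), Perakis (2007), and Correa et al. (2008), who compare exact equilibria with the system optimum. Unlike the bounds of Perakis, ours do not involve a measure of asymmetry. The price of risk aversion (Nikolova and Stier-Moses, 2015) and the deviation and stability ratios (Kleer and Schäfer, 2016, 2017) also compare perturbed and exact equilibria, but for separable travel times.

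Section 2 gives the definitions, and Section 3 reduces the problem to two paths. Section 4 proves the bounds, Section 5 evaluates them, and Section 6 lists what remains open.

## 2 Notation and Definitions

### 2.1 Traffic Flow Variables and Feasible Sets

A network is a finite directed graph with arc set $\mathcal A$ and a set $\mathcal W$ of origin–destination (OD) pairs. Pair $w$ has demand $Q_w>0$ and path set $\mathcal P_w$. Let $\mathbf V$ be the set of arc flows induced by nonnegative path flows that meet the demands, and let
$$\mathbf K=\{\alpha\mathbf v:\alpha\ge0,\ \mathbf v\in\mathbf V\}.$$
This convex cone consists of the flows that are feasible for some multiple of the demand.

### 2.2 Travel Time Functions

Arc $a$ has travel time $t_a(\mathbf v)$, and the travel time of a path is the sum over its arcs. The total travel time is $Z(\mathbf v)=\mathbf t(\mathbf v)^\top\mathbf v$. We assume that $\mathbf t$ is *monotone on* $\mathbf K$:
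$$[\mathbf t(\mathbf v)-\mathbf t(\mathbf v')]^\top(\mathbf v-\mathbf v')\ge0\qquad\forall\,\mathbf v,\mathbf v'\in\mathbf K.\tag{1}$$

For an integer $n\ge1$, we consider three nested classes.

* **poly:** each $t_a$ is a polynomial in $\mathbf v$ of degree at most $n$ with nonnegative coefficients.
* **pow:** each $t_a$ has the form used by Takalloo and Kwon (2020),
$$t_a(\mathbf v)=\sum_{m=0}^n b_{am}(\mathbf d_{am}^\top\mathbf v)^m,\qquad b_{am}\ge0,\quad\mathbf d_{am}\ge\mathbf 0.\tag{2}$$
* **BPR:** each $t_a$ has the form (2) with only the terms $m=0$ and $m=n$.

### 2.3 Satisficing User Equilibrium and Price of Satisficing

Throughout, $\kappa>0$ and $\rho=1+\kappa$.

**Definition 1.** A feasible flow is a *multiplicative satisficing user equilibrium* ($\kappa$-MSatUE) if every used path takes at most $\rho$ times as long as a shortest path of its OD pair. It is a *perfectly rational user equilibrium* (PRUE) if every used path is a shortest path.

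We consider instances whose PRUE flows have positive total travel time. The PoSat of an instance is the supremum of $Z(\mathbf v^\kappa)/Z(\mathbf v^0)$ over its $\kappa$-MSatUE flows $\mathbf v^\kappa$ and PRUE flows $\mathbf v^0$. We write
$$1\le S_{\rm BPR}(\kappa,n)\le S_{\rm pow}(\kappa,n)\le S_{\rm poly}(\kappa,n)$$
for the suprema of the PoSat over the instances of each class that satisfy (1).

## 3 User Equilibrium on Two Paths

As for the price of anarchy (Roughgarden, 2003), the worst case can be sought on two paths.

A *pair* is a monotone polynomial map $(F_1,F_2)$ of $(s,u)\in\mathbb R_+^2$. It has type poly if its components have nonnegative coefficients and degree at most $n$. It has type pow if they are finite sums of terms $c(ps+qu)^m$ with $c,p,q\ge0$ and $0\le m\le n$. It has type BPR if, in addition, only $m\in\{0,n\}$ occurs.

Monotonicity is equivalent to nonnegativity of the quadratic form of the Jacobian on $\mathbb R^2_+$. Both monotonicity and type are preserved when we replace the constant terms by other nonnegative constants, and under the rescaling
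$$(F_1,F_2)\mapsto\big(\alpha_1F_1(\alpha_1s,\alpha_2u),\ \alpha_2F_2(\alpha_1s,\alpha_2u)\big),\qquad\alpha_1,\alpha_2>0.\tag{3}$$

We always write
$$R=F_1(1,0),\qquad B=F_2(1,0).$$
A pair is *admissible* if
$$F_2(0,1)=1\le F_1(0,1)\qquad\text{and}\qquad R\le\rho B.$$

**Lemma 1.** *For each class, $S(\kappa,n)$ is the supremum of $R$ over the admissible pairs of that type. It is unchanged if we allow only networks with one OD pair, two paths, and a unique PRUE.*

*Proof.* Given $\mathbf v^\kappa$ and $\mathbf v^0$, let
$$F_1(s,u)=\frac{\mathbf t(s\mathbf v^\kappa+u\mathbf v^0)^\top\mathbf v^\kappa}{Z(\mathbf v^0)},\qquad F_2(s,u)=\frac{\mathbf t(s\mathbf v^\kappa+u\mathbf v^0)^\top\mathbf v^0}{Z(\mathbf v^0)}.$$
This map has the required type, is monotone by (1), and has $R=Z(\mathbf v^\kappa)/Z(\mathbf v^0)$. If $\mu_w$ is the shortest travel time of OD pair $w$ under $\mathbf v^\kappa$, then, as in Christodoulou et al. (2011),
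$$Z(\mathbf v^\kappa)\le\rho\sum_wQ_w\mu_w\le\rho\,\mathbf t(\mathbf v^\kappa)^\top\mathbf v^0.$$
This says $R\le\rho B$. The same argument for the PRUE gives $1=F_2(0,1)\le F_1(0,1)$.

Conversely, take an admissible pair and $\varepsilon>0$. Join an OD pair of unit demand by two disjoint paths with flows $s$ and $u$. Give them travel times $F_1+\rho\varepsilon$ and $F_2+\varepsilon$, using one arc for each term. This instance lies in the class and satisfies (1), and $(1,0)$ is a $\kappa$-MSatUE.

By monotonicity, $(F_1-F_2)(\sigma,1-\sigma)$ is nondecreasing in $\sigma$. Hence path 1 is always longer than path 2 by at least $\kappa\varepsilon$, and $(0,1)$ is the unique PRUE. The cost ratio $(R+\rho\varepsilon)/(1+\varepsilon)$ tends to $R$ as $\varepsilon\to0$. ∎

Our main tool is to integrate the monotonicity inequality along a curve between the two equilibria. The curves we use pass through flows with increased demand.

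**Lemma 2.** *Let $u\in C^2[0,1]$ be nonnegative, with $u(0)=1$ and $u(1)=0$. For any pair, with $\varphi(\sigma)=F_2(\sigma,u(\sigma))$,*
$$R-F_1(0,1)\ \ge\ -u'(1)B+u'(0)F_2(0,1)+\int_0^1u''\varphi\,d\sigma.\tag{4}$$

*Proof.* The quadratic form of the Jacobian in the direction $(1,u')$ is $\frac{d}{d\sigma}F_1(\sigma,u(\sigma))+u'\varphi'\ge0$. Integrate over $[0,1]$, and integrate the second term by parts. ∎

We use two further facts. If $G$ is a sum of terms $c(ps+qu)^m$ with $c,p,q\ge0$ and a common $m\ge1$, Minkowski's inequality gives
$$G(s,u)\le\big(s\,G(1,0)^{1/m}+u\,G(0,1)^{1/m}\big)^m.\tag{5}$$
Also, since $R\le\rho B$, every admissible pair satisfies, for $\Lambda>0$,
$$B^{n+1}\le\Lambda R^n\quad\Longrightarrow\quad R\le\Lambda\rho^{n+1}.\tag{6}$$

## 4 Bounding the Price of Satisficing

### 4.1 Lessons from Increased Travel Demands

Monotonicity on $\mathbf V$ alone gives no bound. Take two parallel arcs with unit demand and
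$$t_1=2+(N+1)v_1,\qquad t_2=1+Nv_1.$$
Since $t_1-t_2=1+v_1$, this map is strongly monotone on $\mathbf V$, and the PRUE $(0,1)$ costs $1$. The flow $(1,0)$ costs $N+3$ and is a $\kappa$-MSatUE as soon as $\kappa(N+1)\ge2$.

Under (1), we can compare the satisficing flow with a single multiple of the PRUE. Comparisons of this kind are used by Roughgarden and Tardos (2002), Correa et al. (2008), and Takalloo and Kwon (2020). The next result shows exactly how far this goes, and serves as our baseline.

**Theorem 1.** *For $\kappa>0$ and $n\ge1$,*
$$S_{\rm poly}(\kappa,n)=\eta(\kappa,n):=\min_{\alpha>\rho}\frac{\rho(\alpha^{n+1}-1)}{\alpha-\rho},$$
*and $(n+1)\rho^{n+1}<\eta(\kappa,n)<e(n+1)\rho^{n+1}$.*

*Proof.* For an admissible pair and $\alpha>\rho$, we have $F_1(0,\alpha)\ge1$ and $F_2(0,\alpha)\le\alpha^n$. Monotonicity between $(1,0)$ and $(0,\alpha)$ gives
$$\alpha R/\rho\le\alpha B\le R-1+\alpha^{n+1},$$
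so $R\le\eta$. The choice $\alpha=\rho(n+1)/n$ gives $\eta<e(n+1)\rho^{n+1}$.

The minimum is attained, because the objective diverges at both ends of $(\rho,\infty)$. At a minimizer $\alpha$, the first-order condition gives
$$\eta=(n+1)\rho\alpha^n=1+n\alpha^{n+1}.$$
In particular, $\eta>(n+1)\rho^{n+1}$.

Let $L=s+u$. The map $(nsL^{n-1},\ L^n+nsL^{n-1})$ is monotone, since its Jacobian form in the direction $(\dot s,\dot u)$ is
$$\big(nL^{n-1}+n(n-1)sL^{n-2}\big)(\dot s+\dot u)^2.$$
Apply (3) with $(\alpha_1,\alpha_2)=(\alpha,1)$ and add $1$ to the first component. Both components then equal $1$ at $(0,1)$, while $R=1+n\alpha^{n+1}$ and $B=(n+1)\alpha^n$. This pair is admissible and has $R=\eta$. ∎

We now use the form (2) to remove the factor $n+1$.

### 4.2 Cases with Asymmetric BPR Travel Time Functions

For $n\ge2$, define
$$h=\frac{n+1}2,\qquad\gamma=\frac{n}{h^2}<1,\qquad\Delta(b)=(b-1)(b^n-1)-\gamma(b^h-1)^2.$$
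For $b\ge1$ we have $\gamma(b^h-1)\ge\gamma h(b-1)\ge b-1$, and hence
$$b^n+\Delta(b)=(1-\gamma)b^{n+1}+2\gamma b^h-b+1-\gamma\ \ge\ (1-\gamma)b^{n+1}+\gamma b^h.\tag{7}$$
Let $r$ be the largest $b\ge1$ with $\Delta(b)\le\kappa b^n$, and set
$$\xi(\kappa,n)=\rho\,r^n.$$
By (7), $r$ exists and $r\le\rho/(1-\gamma)$. By continuity, $\Delta(r)=\kappa r^n$.

**Lemma 3.** *If a pair of type BPR has $F_2(0,1)=1$ and $B=b^n$ with $b\ge1$, then*
$$R-F_1(0,1)\ge b^n-1+\Delta(b).$$

*Proof.* On the region $s+u\ge1$, the constant term $c$ of $F_2$ is at most $c(s+u)^n$. Hence (5) gives $F_2(s,u)\le(bs+u)^n$ there. Let
$$W(\sigma)=\big(1+(b^h-1)\sigma\big)^{1/h},\qquad u(\sigma)=W(\sigma)-b\sigma.$$
The function $u$ is concave, with $u(0)=1$ and $u(1)=0$, so $\sigma+u(\sigma)\ge1$. Therefore $\varphi\le W^n$, with equality at both endpoints.

Since $u''\le0$, we may replace $\varphi$ by $W^n$ in (4). Undoing the integration by parts gives
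$$R-F_1(0,1)\ge\int_0^1(b-W')(W^n)'\,d\sigma=b(b^n-1)-n\int_0^1(W^{h-1}W')^2\,d\sigma.$$
The claim follows from $W^{h-1}W'=(b^h-1)/h$. ∎

The next lemma supplies the matching instances.

**Lemma 4.** *Let $L=s+u$. Let $g$ be a polynomial, nonnegative on $[0,1]$, such that $L^n(1+g(u/L))$ is a finite sum of $n$th powers of nonnegative linear forms and*
$$4ng'(\tau)\ge\big(ng(\tau)-\tau g'(\tau)\big)^2\qquad\forall\,\tau\in[0,1].\tag{8}$$
*Let $\alpha\ge1$ and $c=\max\{0,\,1+g(1)-\alpha\}$. If*
$$c+\alpha^{n+1}\le\rho\,\alpha^n(1+g(0)),\tag{9}$$
*then $S_{\rm BPR}(\kappa,n)\ge(c+\alpha^{n+1})/(1+g(1))$. When $c>0$, a sufficient condition for (9) is*
$$E:=(\alpha-1)(\alpha^n-1)+g(1)-\alpha^ng(0)\le\kappa\alpha^n.\tag{10}$$

*Proof.* With $\tau=u/L$ and $\dot L=\dot s+\dot u$, the Jacobian form of the map $\big(L^n,\ L^n(1+g(\tau))\big)$ is
$$L^{n-1}\big[n\dot L^2+(ng-\tau g')\dot L\dot u+g'\dot u^2\big].$$
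It is nonnegative by (8). Apply (3) with $(\alpha,1)$, add $c$ to the first component, and divide both components by $1+g(1)$. By the choice of $c$ and by (9), the resulting pair is admissible, and it has the stated value of $R$. When $c>0$, we have $E=c+\alpha^{n+1}-\alpha^n(1+g(0))$, so (10) implies (9). ∎

**Theorem 2.** *For BPR travel times of exponent $n\ge2$ satisfying (1), the following hold.*

1. *For all $\kappa>0$,*
$$S_{\rm BPR}(\kappa,n)\le\min\{\xi(\kappa,n),\ e^4(1+\kappa)^{n+1}\}.$$
2. *As $n\to\infty$, $S_{\rm BPR}(\kappa,n)/\xi(\kappa,n)\to1$ uniformly in $\kappa>0$. If also $n\kappa\to\infty$, then $S_{\rm BPR}(\kappa,n)/(1+\kappa)^{n+1}\to e^4$.*
3. *For fixed $n\ge3$, as $\kappa\to0$,*
$$S_{\rm BPR}(\kappa,n)=1+(1+o(1))\Big(\frac{48n^3\kappa}{(n-1)^2}\Big)^{1/4}.$$

*Proof of part 1.* Take an admissible pair. If $B\le1$, then $R\le\rho$ and there is nothing to prove. Otherwise write $B=b^n$. Lemma 3 gives
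$$b^n+\Delta(b)\le R\le\rho b^n.$$
Thus $b\le r$ and $R\le\xi$.

For the second bound, Theorem 1 covers $n=2$, so let $n\ge3$. Put
$$\omega=1-\gamma+\frac\gamma{n+1}-\frac1{(n+1)^2}=1-\gamma+\frac{3n-1}{(n+1)^3}.$$
The series for $\operatorname{artanh}$ gives
$$1-\gamma=e^{-4\operatorname{artanh}(1/n)}\ge e^{-4/n}-\frac4{3n(n^2-1)}.$$
Since $4(n+1)^2\le3n(n-1)(3n-1)$ for $n\ge3$, we obtain $\omega\ge e^{-4/n}$. By (6), it suffices to prove
$$R^n\ge\omega^nB^{n+1}.\tag{11}$$

If $b^h\le n+1$, then (7) gives $R\ge\big(1-\gamma+\gamma/(n+1)\big)b^{n+1}$, which implies (11).

Now let $b^h>n+1$, so that $B>n+1$. Let $c\in[0,1]$ be the constant term of $F_2$. Delete both constant terms and add $\varepsilon(s+u)^n$, with $\varepsilon>0$, to both components. This gives a homogeneous pair of type BPR. Its first component is at most $R+\varepsilon$ at $(1,0)$. Its second component equals $\tilde B=B-c+\varepsilon$ at $(1,0)$ and $\tilde D=1-c+\varepsilon$ at $(0,1)$.

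Apply (3) with $(1,\alpha)$ and divide by $\alpha^{n+1}\tilde D$. Lemma 3 applies to the new pair with $\tilde b^{\,n}=\tilde B/(\alpha^n\tilde D)$, and we choose $\alpha$ so that $\tilde b^{\,h}=n+1$. Using (7) and the nonnegativity of the first component at $(0,1)$, we get
$$\frac{R+\varepsilon}{\alpha^{n+1}\tilde D}\ge(1-\gamma)\tilde b^{\,n+1}+\gamma\tilde b^{\,h}-1=\omega\,\tilde b^{\,n+1}.$$
Equivalently, $(R+\varepsilon)^n\tilde D\ge\omega^n\tilde B^{n+1}$. Letting $\varepsilon\to0$ yields
$$R^n(1-c)\ge\omega^n(B-c)^{n+1}>0,$$
so $c<1$. Bernoulli's inequality and $B>n+1$ give $(B-c)^{n+1}\ge(1-c)B^{n+1}$. This proves (11).

*Proof of part 2.* Fix $p\in(0,1)$, and let $n$ be so large that $\delta=(n+1)p^n<1$. Define
$$H(x)=\sum_{i=0}^nx^i,\qquad g(\tau)=\frac{4p(1-\delta)}n\,H(p\tau).$$
We check the hypotheses on $g$ in Lemma 4. First,
$$L^nH(pu/L)=(n+1)\int_0^1\big((1-x)L+xpu\big)^n\,dx.$$
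Gauss quadrature, whose weights are positive, writes this exactly as a finite sum of $n$th powers of nonnegative linear forms. Second, for $0\le x\le p$,
$$\frac{H'(x)}{H(x)^2}=\frac{1-(n+1)x^n+nx^{n+1}}{(1-x^{n+1})^2}\ge1-\delta.$$
Hence $4g'\ge ng^2$ on $[0,1]$. As $0\le ng-\tau g'\le ng$, condition (8) follows. Note that $ng(0)\to4p$ and $ng(1)\to4p/(1-p)$ as $n\to\infty$.

To prove uniform convergence, it suffices to treat sequences with $n\to\infty$ and $n\kappa\to k\in[0,\infty]$.

Suppose $k=\infty$, so that $\rho^n\to\infty$. Fix $q\in(0,4p)$ and take $\alpha=\rho(1+q/n)$. Since $c\le g(1)$, condition (9) follows from
$$q+ng(1)\rho^{-n-1}\le ng(0),$$
which eventually holds. Lemma 4 gives $\liminf S_{\rm BPR}/\rho^{n+1}\ge e^q$, and $q$ can be taken arbitrarily close to $4$. On the other hand,
$$S_{\rm BPR}/\rho^{n+1}\le\xi/\rho^{n+1}\le(1-\gamma)^{-n}\to e^4.$$
Both claims follow in this case.

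Suppose $k<\infty$, and let
$$\Gamma(X)=(1-X^{-1})\log X-4(1-X^{-1/2})^2.$$
The function $X^2\Gamma'(X)=\log X+X-4\sqrt X+3$ vanishes at $1$ and has derivative $(1-X^{-1/2})^2$. So $\Gamma$ increases strictly from $0$ to $\infty$ on $[1,\infty)$. Let $X_k=\Gamma^{-1}(k)$.

The numbers $r^n\le\rho^n(1-\gamma)^{-n}$ are bounded, and $n\Delta(X^{1/n})/X\to\Gamma(X)$ uniformly on compact subsets of $[1,\infty)$. Therefore $\xi\to X_k$. If $k=0$, then $X_k=1$ and we are done.

Otherwise fix $X\in(1,X_k)$, and take $\alpha=X^{1/n}$ and $p=1-X^{-1/2}$. Then
$$nc\to4(\sqrt X-1)-\log X>0,\qquad nE\to X\Gamma(X)<kX.$$
So (10) eventually holds, and Lemma 4 gives $\liminf S_{\rm BPR}\ge X$. Let $X\uparrow X_k$.

*Proof of part 3.* For $b>1$, the Cauchy–Schwarz inequality gives $\big(\int_1^bx^{h-1}dx\big)^2<(b-1)\int_1^bx^{n-1}dx$, that is, $\Delta(b)>0$. Hence $r\to1$ as $\kappa\to0$. Moreover,
$$\Delta(e^{2\theta})=4e^{(n+1)\theta}\big[\sinh\theta\,\sinh n\theta-\gamma\sinh^2h\theta\big]=\tfrac13n(n-1)^2\theta^4+O(\theta^5).$$
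The equation $\Delta(r)=\kappa r^n$ now gives $\xi-1\sim\big(48n^3\kappa/(n-1)^2\big)^{1/4}$. This is the upper bound. The matching instances are constructed in Appendix A. ∎

### 4.3 General Cases with Asymmetric Arc Travel Time Functions

Lemma 3 fails when terms of different degrees are mixed. We use a different curve and treat the terms of low degree separately.

**Theorem 3.** *For travel times of the form (2) satisfying (1), the following hold.*

1. *For all $\kappa>0$ and $n\ge1$,*
$$S_{\rm pow}(\kappa,n)\le e^7(1+\kappa)^{n+1}.$$
2. *If $n\to\infty$ and $n\kappa\to\infty$, then $S_{\rm pow}(\kappa,n)/(1+\kappa)^{n+1}\to e^4$.*
3. *For each fixed $n\ge1$, $S_{\rm pow}(\kappa,n)\to2$ as $\kappa\to0$.*

*Proof.* Take an admissible pair of type pow. Let $F_{im}$ be the homogeneous part of $F_i$ of degree $m$, and put
$$A_m=F_{1m}(1,0),\quad C_m=F_{1m}(0,1),\quad B_m=F_{2m}(1,0),\quad D_m=F_{2m}(0,1).$$
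Then $\sum A_m=R$, $\sum B_m=B$, and $\sum D_m=1$. Monotonicity at the origin gives
$$(B_1+C_1)^2\le4A_1D_1.\tag{12}$$

In Steps 1 and 2, we assume
$$n\ge2,\qquad B\ge4,\qquad R\le bB,\quad\text{where }b=B^{1/n}.\tag{13}$$
If the last inequality fails, then $R\le\rho^{n+1}$ by (6).

*Step 1: the curve.* Put $\lambda=\log B$, $\varepsilon=B^{-1/2}$, and $z=\varepsilon+(1-\varepsilon)\sigma$. Define
$$\ell(\sigma)=\lambda+\frac{2\log z}{1-\sigma}=\lambda-2\sum_{i\ge1}\frac{(1-\varepsilon)^i(1-\sigma)^{i-1}}i.$$
This function is smooth and nondecreasing on $[0,1]$, with $\ell(0)=0$ and $\ell(1)=\lambda-2(1-\varepsilon)$.

Let $\beta=e^{\ell/n}$ and $u=(1-\sigma)\beta$. Then $1\le\beta\le\beta(1)\le b$, $u'(0)\ge-1$, and $u'(1)=-\beta(1)$. Since $\beta''\ge\beta\ell''/n$,
$$u''\ge\frac\beta n\big((1-\sigma)\ell\big)''\ge-\frac{2\beta(1)(1-\varepsilon)^2}{nz^2}.$$
Lemma 2 and $F_1(0,1)\ge1$ therefore give
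$$R\ge\beta(1)B\Big(1-\frac{2J}n\Big),\qquad J=\int_0^1\frac{(1-\varepsilon)^2F_2(\sigma,u(\sigma))}{Bz^2}\,d\sigma.$$
As $\beta(1)^n\ge e^{-2}B$, implication (6) yields
$$R\le e^2\Big(1-\frac{2J}n\Big)^{-n}\rho^{n+1}\qquad\text{whenever }2J<n.\tag{14}$$

*Step 2: estimating $J$.* For $0<\sigma<1$ and $j\ge1$, consider the power mean
$$M_j(x,y)=\big(\sigma x^{1/j}+(1-\sigma)y^{1/j}\big)^j.$$
It is nonincreasing in $j$. In $(x,y)$ it is nondecreasing, concave, and homogeneous of degree one, hence superadditive.

By (5), $F_{2m}(\sigma,u(\sigma))\le M_m(B_m,\beta^mD_m)$ for $m\ge1$. For $m\ge j$ this is at most $M_j(B_m,\beta^nD_m)$. The latter bound also holds for $m=0$, because $B_0=D_0$. Since $\beta^n=Bz^{2/(1-\sigma)}$, summing gives
$$\frac1B\sum_{m=0\text{ or }m\ge j}F_{2m}(\sigma,u(\sigma))\le M_j\big(1,z^{2/(1-\sigma)}\big).\tag{15}$$

Take $j=2$ and put $\chi=z^{1/(1-z)}$. From $\log z\le z-1$ we get $\chi\le ze^{-z}\le z/(1+z)$. The weighted arithmetic–geometric mean inequality gives $\chi^{1-\varepsilon}\le\chi+\varepsilon$. Hence
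$$(1-\varepsilon)\big(\sigma+(1-\sigma)z^{1/(1-\sigma)}\big)=z-\varepsilon+(1-z)\chi^{1-\varepsilon}\le z+(1-z)\chi\le\frac{2z}{1+z}.$$
So the terms with $m\ne1$ together contribute at most $4/(1+z)^2\le4/(1+\sigma)^2$ to the integrand of $J$, and at most $2$ to $J$.

The term with $m=1$ is at most $\sigma B_1+b$. By (12) and (13), $B_1/B\le2\sqrt R/B\le2b\varepsilon$. Also,
$$\int_0^1\frac{(1-\varepsilon)^2\sigma}{z^2}\,d\sigma=\frac\lambda2-1+\varepsilon,\qquad\int_0^1\frac{(1-\varepsilon)^2}{z^2}\,d\sigma\le\frac1\varepsilon.$$
Since $\varepsilon\le\frac12$, this term contributes to $J$ at most
$$b\varepsilon(\lambda-1+2\varepsilon)\le\lambda e^{-\lambda(1/2-1/n)}.\tag{16}$$

*Step 3: part 1.* The bound follows from Theorem 1 if $n<100$, and from $R\le\rho B$ if $B\le e^7$. We may therefore assume $n\ge100$, $\lambda\ge7$, and (13). Then
$$J\le2+7e^{-3.43}<2.25.$$
Since $(1-4.5/n)^{-n}<e^5$ for $n\ge100$, inequality (14) proves part 1.

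*Step 4: part 2.* The lower bound follows from Theorem 2. For the upper bound, it suffices to consider a sequence of admissible pairs with $n\to\infty$, $n\kappa\to\infty$, and $R>\rho^{n+1}$. Then $B>\rho^n\to\infty$, and (13) eventually holds. By (14), we need only show that $\limsup J\le1$.

We first show that $B_m/B\to0$ for each fixed $m\ge1$. At the point $(\frac12,0)$, monotonicity and $\partial_uF_1\ge0$ give
$$(\partial_sF_2)^2\le4\,\partial_sF_1\,\partial_uF_2.$$
At this point,
$$\partial_sF_2\ge m2^{1-m}B_m,\qquad\partial_sF_1=\sum_{i\ge1}i2^{1-i}A_i\le R\le bB.$$
Because (5) is an equality at $u=0$, we may compare derivatives there to obtain $\partial_uF_{2i}\le i2^{1-i}B^{1-1/i}$. Thus
$$\Big(m2^{1-m}\frac{B_m}B\Big)^2\le4\sum_{i=1}^ni2^{1-i}B^{1/n-1/i}.$$
The right-hand side tends to $0$ by dominated convergence.

Now fix $\sigma\in(0,1)$ and $j\ge2$. For each $m$ with $2\le m<j$,
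$$F_{2m}(\sigma,u(\sigma))/B\le M_m\big(B_m/B,\ B^{m/n-1}\big)\to0.$$
Since $z\to\sigma$, inequality (15) shows that the part of the integrand of $J$ with $m\ne1$ has upper limit at most $\sigma^{-2}M_j(1,\sigma^{2/(1-\sigma)})$. As $j\to\infty$, this power mean tends to the geometric mean $\sigma^2$. The upper limit is therefore at most $1$.

By Step 2, this part of the integrand is bounded by $4$, so the reverse Fatou lemma applies. The contribution (16) tends to $0$. Hence $\limsup J\le1$.

*Step 5: part 3.* Affine pairs with nonnegative coefficients have type pow, so $S_{\rm pow}(\kappa,n)\ge\eta(\kappa,1)>2$.

For the upper bound, take a sequence of admissible pairs with $n$ fixed and $\kappa\to0$. Monotonicity between $(1,0)$ and $(0,1)$ gives
$$R-F_1(0,1)\ge B-1.\tag{17}$$
By Theorem 1 and (17), the values $R$, $B$, and $F_1(0,1)$ are bounded. By (5), so are all coefficients. It suffices to show that $R\le2$ for every subsequential limit.

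Such a limit is monotone, its homogeneous parts satisfy (5), and it has $F_2(0,1)=1\le F_1(0,1)$ and $R\le B$. Then (17) forces $R=B$ and $F_1(0,1)=1$. The nondecreasing function $(F_1-F_2)(\sigma,1-\sigma)$ vanishes at both ends of $[0,1]$, and hence everywhere on it.

Apply Lemma 2 with $u=(1-\sigma)(1+\delta\sigma)$, where $\delta>0$. It gives $\int_0^1\varphi\,d\sigma\ge(B+1)/2$. Letting $\delta\to0$, we obtain
$$\int_0^1F_i(\sigma,1-\sigma)\,d\sigma\ge\frac{F_i(1,0)+F_i(0,1)}2,\qquad i=1,2.$$
But (5) gives $F_{2m}(\sigma,1-\sigma)\le\sigma B_m+(1-\sigma)D_m$, and this is strict on $(0,1)$ if $m\ge2$ and $B_m\ne D_m$. Therefore $B_m=D_m$ for all $m\ne1$. Likewise, $A_m=C_m$ for all $m\ne1$. It follows that
$$R-1=A_1-C_1=B_1-D_1.$$
Substituting $A_1=B_1+C_1-D_1$ into (12) gives $(B_1+C_1-2D_1)^2\le0$. Hence $R-1=D_1-C_1\le1$. ∎

### 4.4 Illustrative Examples

**Example 1.** Take two parallel arcs with unit demand and the monotone travel times
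$$t_1=1+\tfrac{25}{16}v_1,\qquad t_2=\tfrac52v_1+v_2.$$
The unique PRUE is $(0,1)$, with cost $1$. The flow $(1,0)$ is a $\kappa$-MSatUE for $\kappa=1/40$ and costs $41/16\approx2.56$, which equals $\eta(\kappa,1)$. For this $\kappa$ we have $(1+\kappa)^2\approx1.05$, and the bound of Christodoulou et al. (2011) for separable affine functions is below $1.38$.

**Example 2.** The asymmetric nine-node network of Takalloo and Kwon (2020) uses BPR functions of exponent $4$ in $p=v_a+v_{\hat a}/2$. Here $\hat a$ is the arc opposite to $a$, and the two arcs have equal parameters. With $q=v_{\hat a}+v_a/2$, the Jacobian block of these two arcs is a positive multiple of
$$\begin{pmatrix}p^3&p^3/2\\q^3/2&q^3\end{pmatrix}.$$
Its quadratic form is nonnegative when $(p^3+q^3)^2\le16p^3q^3$, which holds because $q/2\le p\le2q$. So this network satisfies (1), and our upper bounds apply to it for every $\kappa$.

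## 5 Numerical Bounds

The table evaluates the bounds for the usual BPR exponent $n=4$. The tolerances correspond to $r=1.05^2$, $1.1^2$, and $1.2^2$, and all entries are rounded.

| $\kappa$ | $(1+\kappa)^5$ | $\xi(\kappa,4)$, Theorem 2 | $\eta(\kappa,4)$, Theorem 1 |
|---|---|---|---|
| $5.89\times10^{-5}$ | 1.0003 | 1.48 | 5.11 |
| $7.52\times10^{-4}$ | 1.0038 | 2.15 | 5.41 |
| $7.97\times10^{-3}$ | 1.0405 | 4.33 | 6.54 |

For this exponent and large $\kappa$, $\eta$ is the smaller bound, so one should use $\min\{\xi,\eta\}$.

## 6 Concluding Remarks

For travel times of the form (2) that are monotone on $\mathbf K$, the expression $(1+\kappa)^{n+1}$ bounds the price of satisficing up to an absolute constant, for every tolerance and every degree. The upper bounds use the satisficing condition only through $Z(\mathbf v^\kappa)\le\rho\,\mathbf t(\mathbf v^\kappa)^\top\mathbf v^0$. They therefore apply to any feasible flow whose total travel time is at most $1+\kappa$ times its shortest-path travel time, a common stopping rule in traffic assignment.

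Three questions remain open. The best absolute constant for the full class (2) lies between $e^4$ and $e^7$, and we have not determined it. We do not know the exact value of $S_{\rm pow}$ or $S_{\rm BPR}$ at a fixed $\kappa>0$ and $n\ge2$. Finally, for $n=2$ our proof gives the upper bound in Theorem 2(3), but no matching lower bound.

## Appendix A: The Lower Bound in Theorem 2(3)

Fix $n\ge3$ and $\delta>0$. Implied constants may depend on both. Put
$$\nu=1-\frac1n,\qquad y_3=\frac{\nu(5\nu-2)}3+\delta.$$
For small $\theta>0$, we construct a polynomial $g$ for Lemma 4 of the form
$$g(\tau)=\frac{4\theta}n\,y(\theta\tau),\qquad y(x)=1+x+\nu x^2+y_3x^3+\cdots,\tag{18}$$
where the remaining coefficients of $y$ stay bounded as $\theta\to0$.

We take
$$1+g(\tau)=(1+4\theta/n)\,\mathbb E(1+Y\tau)^n$$
for a random variable $Y$ with two values. Matching the coefficients of $\tau$, $\tau^2$, and $\tau^3$ in (18) prescribes the first three moments of $Y$. They satisfy
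$$\mathbb EY=O(\theta^2),\qquad\mathbb EY^2=\Theta(\theta^3),\qquad\mathbb EY^3=O(\theta^4).$$
The required variance $m_2=\Theta(\theta^3)$ is thus positive, and the required third central moment is $m_3=O(\theta^4)$.

The two roots of $x^2-(m_3/m_2)x-m_2$ have opposite signs and are $O(\theta)$. The mean-zero distribution on these roots has second and third moments $m_2$ and $m_3$. Shifting it by the prescribed mean gives $Y$, with $|Y|=O(\theta)$.

It follows that $\mathbb E|Y|^i=O(\theta^{i+1})$ for $i\ge2$, which proves (18). For small $\theta$ we have $g\ge0$ on $[0,1]$ and $1+Y>0$. So
$$L^n(1+g(u/L))=(1+4\theta/n)\,\mathbb E\big(s+(1+Y)u\big)^n$$
is a sum of two $n$th powers of nonnegative linear forms.

Condition (8) is equivalent to $y'\ge(y-xy'/n)^2$ on $[0,\theta]$. We have
$$y-xy'/n=1+\nu x+\nu(2\nu-1)x^2+O(x^3),$$
and therefore
$$y'-(y-xy'/n)^2=3\delta x^2+O(x^3).$$
So (8) holds for small $\theta$.

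Let $\alpha^n=1+X$ with $X=2\theta+3\nu\theta^2$. Then
$$n(\alpha-1)=X-\frac\nu2X^2+\frac{\nu(1+\nu)}6X^3+O(X^4).$$
In Lemma 4, we get $c=2\theta/n+O(\theta^2)>0$ and
$$\begin{aligned}
nE&=(X-2\theta)^2-\frac\nu2X^3+4\nu\theta^3+\frac{\nu(1+\nu)}6X^4+4y_3\theta^4+O(\theta^5)\\
&=\Big(\frac{\nu^2}3+4\delta\Big)\theta^4+O(\theta^5).
\end{aligned}$$

Given a small $\kappa$, define $\theta$ by $n\kappa=(\nu^2/3+5\delta)\theta^4$. Then (10) holds, and Lemma 4 gives
$$S_{\rm BPR}(\kappa,n)\ge1+\frac{\alpha(\alpha^n-1)}{1+g(1)}=1+2\theta+O(\theta^2).$$
Letting $\kappa\to0$ and then $\delta\to0$, we obtain
$$\liminf_{\kappa\to0}\frac{S_{\rm BPR}(\kappa,n)-1}{\kappa^{1/4}}\ge\Big(\frac{48n}{\nu^2}\Big)^{1/4}=\Big(\frac{48n^3}{(n-1)^2}\Big)^{1/4}.\qquad∎$$
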